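\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\allowdisplaybreaks

\begin{document}
\title{Relaxed Proximal Point Algorithm with Varying Proximal Parameters:\\ Tight Complexity Bounds and the Optimal Rate without Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{relaxed proximal point algorithm} (RPPA) for convex minimization with arbitrary proximal parameters $\lambda_0,\dots,\lambda_N$. For a constant parameter and special values of $N$, Wang, Ma, Yang and Zhou obtained tight $O(1/N^{p})$ bounds under three measures, where $p=\log_2(1+\sqrt2)\approx1.2716$. We determine the optimal rate for every $N$ and every choice of proximal parameters: under each of the three measures it is $(\sum_k\lambda_k^{1/p})^{-p}$, up to absolute constants. For the upper bound, we construct explicit relaxation schedules and compute their worst cases exactly. The lower bound holds for all predetermined positive relaxation schedules. It contains, as the case of equal parameters, the recent sharp lower bound for gradient descent with positive stepsizes. In particular, relaxation alone can drive the worst-case error to zero if and only if $\sum_k\lambda_k^{1/p}=\infty$, a condition that allows summable proximal parameters.
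\end{abstract}

\noindent\textbf{Mathematics Subject Classification}: 90C25, 90C60, 65K05

\section{Introduction}

Let $f\colon\R^d\to\R\cup\{\infty\}$ be proper, closed and convex. We are concerned with the problem
\begin{equation}\tag{$\mathcal Q$}\label{prob}
\min_{x\in\R^d} f(x),
\end{equation}
which is assumed to have a solution $x^\star$. Write $\mathrm{Prox}_{\lambda f}(x)$ for the minimizer of $f+\frac1{2\lambda}\|\cdot-x\|^2$. Given $x^0$, proximal parameters $\bl=(\lambda_0,\dots,\lambda_N)\in\R^{N+1}_{++}$ and a relaxation schedule $\ba=(\alpha_0,\dots,\alpha_{N-1})\in\R^N_{++}$, the \emph{relaxed proximal point algorithm} (RPPA) computes
\begin{equation}\label{rppa}
z^k=\mathrm{Prox}_{\lambda_kf}(x^k)\quad(0\le k\le N),\qquad x^{k+1}=x^k+\alpha_k(z^k-x^k)\quad(0\le k<N).
\end{equation}
The vector $g^k=(x^k-z^k)/\lambda_k$ is a subgradient of $f$ at $z^k$. We use the three worst-case measures
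\[
\E_1=\sup\frac{\|g^N\|}{\|x^0-x^\star\|},\qquad
\E_2=\sup\frac{f(z^N)-f(x^\star)}{\|x^0-x^\star\|^2},\qquad
\E_3=\sup\frac{\|g^N\|^2}{f(x^0)-f(x^\star)} .
\]
The suprema run over all $d,f,x^\star,x^0$ for which the denominator is positive and finite, so that $\E_i=\E_i(\bl,\ba)$.

The choice $\alpha_k\equiv1$ is the classical proximal point algorithm (PPA). Its rate $O(1/\sum_k\lambda_k)$ is due to G\"uler \cite{Gul91}, and the exact value $\E_2=1/(4\sum_k\lambda_k)$ to Taylor, Hendrickx and Glineur \cite{THG17}. Momentum improves the rate to $O(1/(\sum_k\sqrt{\lambda_k})^2)$ \cite{Gul92}. Wang, Ma, Yang and Zhou \cite{WMYZ} showed that relaxation accelerates PPA even without momentum. Put
\[
\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716,\qquad \nu=1/p\approx0.7864 .
\]
For $\lambda_k\equiv\lambda$, their silver, right silver and left silver schedules give $\E_1$, $4\E_2$ and $\E_3$, respectively, asymptotic to $1/(\lambda N^p)$. The first requires $N=2^j-1$ and the other two require $N=2^j$. They conjectured that this order is optimal, and they left the analysis of varying proximal parameters open.

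The main result of this paper (Theorem~\ref{thm:main}) is that, for an absolute constant $c>0$ and all $N$ and $\bl$,
\begin{equation}\label{eq:main}
\frac{c}{\Lambda}\le\inf_{\ba\in\R^N_{++}}\E_i(\bl,\ba)\le\frac{\rho^2}{\Lambda}\quad(i=1,2,3),
\qquad\text{where}\quad \Lambda:=\Big(\sum_{k=0}^N\lambda_k^{\nu}\Big)^{1/\nu}.
\end{equation}
Thus the $\ell^1$ norm of $\bl$ governs PPA, the $\ell^{1/2}$ quasi-norm governs momentum, and the $\ell^\nu$ quasi-norm governs relaxation. Table~\ref{tab} compares the bounds for the function value.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Schedule $\ba$ & Parameters $\bl$ & $N$ & Bound on $\E_2$\\
\midrule
$\alpha_k\equiv1$ & arbitrary & arbitrary & $=1/(4\sum_k\lambda_k)$ \cite{THG17}\\
Right silver & constant & $2^j$ & $\sim1/(4\lambda N^p)$ \cite{WMYZ}\\
Tree schedule & constant & $2^j$, large & $\le0.861/(4\lambda N^p)$ [Remark~\ref{rem:const}]\\
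Tree schedule & arbitrary & arbitrary & $\le\rho^2/(4\Lambda)$ [Theorem~\ref{thm:upper}]\\
Every schedule & arbitrary & arbitrary & $\ge c/\Lambda$ [Theorem~\ref{thm:main}]\\
\bottomrule
\end{tabular}
\caption{Worst-case function value bounds of RPPA for solving \eqref{prob}.}\label{tab}
\end{table}

\subsection{Relation to gradient descent}\label{sec:gd}

If $\lambda_k\equiv\lambda$, then \eqref{rppa} is gradient descent (GD) with stepsizes $\alpha_k\lambda$ on the Moreau envelope $f^\lambda$. This function is convex and $(1/\lambda)$-smooth, has the same minimizers and minimum as $f$, and satisfies $f^\lambda(x^N)\ge f(z^N)$. Hence a lower bound on $\E_2$ is also a lower bound for GD. If $\lambda_k$ varies, each iteration works with a different envelope, and results on GD no longer apply.

\subsection{Prior work on stepsize schedules and lower bounds}

The silver schedule and its recursive analysis are due to Altschuler and Parrilo \cite{AP25}. Grimmer, Shu and Wang \cite{GSWa} improved the constant. The composition rules of \cite{GSWb} and of Zhang and Jiang \cite{ZJ} give GD the rate $O(1/N^p)$ for every $N$. Sharp bounds for RPPA with further relaxation schedules appear in \cite{Chi,LH}.

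For lower bounds, Ma and Chen \cite{MC} introduced hard functions whose gradient turns after selected long steps. Ye and Liu \cite{YL} reached $\Omega(N^{-p-o(1)})$ by bending the trajectory between these steps, building on a chain construction of Jung, Cho and Yun (see \cite[Section 2.2]{YL}). Jeong and Hong \cite{JH} then proved the sharp bound $\Omega(N^{-p})$ for GD, even for real stepsizes. Through the Moreau envelope, their work gives the optimal order for RPPA with a constant parameter.

Each bend costs a small factor. The argument in \cite{JH} accepts a loss at every scale of stepsizes and makes these losses summable, with scales counted from the fixed smoothness constant. Arbitrary proximal parameters provide no such reference scale. We therefore give a construction with no net loss at any scale.

\subsection{Contributions}
\begin{enumerate}
\item For every $N$ and $\bl$, we construct schedules whose worst cases $\E_1,\E_2,\E_3$ are known exactly and are $O(1/\Lambda)$ (Theorem~\ref{thm:upper}). The tight bounds for the three silver schedules in \cite{WMYZ} are special cases, and two of their constants are improved (Remark~\ref{rem:const}).
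\item We prove that no positive schedule does better by more than an absolute factor (Theorems~\ref{thm:lower} and~\ref{thm:main}). We borrow the bending arc from \cite{YL}. From \cite{JH} we borrow a scalar inequality, the weighting of long steps by their $\nu$-th powers, and the idea of treating four consecutive intervals together. The new ingredients are a lossless four-piece instance whose input and output are exactly orthogonal (Lemma~\ref{lem:open}), and an accounting that pays for all bending locally (Lemma~\ref{lem:account}).
\item We identify $\sum_k\lambda_k^\nu=\infty$ as the exact condition under which relaxation can drive the worst-case error to zero (Corollary~\ref{cor:crit}).
\end{enumerate}

\subsection{Notation and organization}

Norms are Euclidean and $\log$ is the natural logarithm. We set $h_k=\alpha_k\lambda_k$ and $\tau_k=h_0+\dots+h_{k-1}$, with $\tau_0=0$. We often use $\rho^2=2\rho+1$, $\rho^\nu=2$, and the subadditivity of $x\mapsto x^\nu$. Section~\ref{sec:pre} collects preliminary facts. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, Section~\ref{sec:opt} combines them, and Section~\ref{sec:con} concludes. No cited result is used in the proofs.

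\section{Preliminaries}\label{sec:pre}

A sequence is a run of \eqref{rppa} on $f$ if and only if
\begin{equation}\label{rec}
z^k=x^k-\lambda_kg^k,\qquad x^{k+1}=x^k-h_kg^k
\end{equation}
and $g^k\in\partial f(z^k)$. Multiplying all vectors by $A>0$ and all function values by $A^2$ gives a run on $A^2f(\cdot/A)$. We call this \emph{scaling by $A$}. Tightness will be certified by the usual example \cite{THG17,WMYZ}.

\begin{lemma}\label{lem:abs}
If $\alpha_k\ge1$ for all $k$ and $S=\tau_N+\lambda_N$, then $\E_1\ge1/S$, $\E_2\ge1/(4S)$ and $\E_3\ge1/S$.
\end{lemma}
\begin{proof}
Take $f=\eta|\cdot|$ on $\R$ with $0<\eta\le1/S$, and $x^0=1$. Since $\tau_k+\lambda_k\le S$, we have $g^k=\eta$ for all $k$ and $z^N=1-\eta S$. Choose $\eta=1/S$ for $\E_1$ and $\E_3$, and $\eta=1/(2S)$ for $\E_2$.
\end{proof}

The next lemma is a version of \cite[Lemma 3.2]{JH}. Let
\[
\kappa=1+1/\sqrt2,\qquad K=\kappa/\nu,\qquad F(x)=\log x-Kx^\nu,\qquad \psi(a,b)=F(a+b+1)-F(a)-F(b).
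\]

\begin{lemma}\label{lem:psi}
We have $F\le-1$ on $\R_{++}$ and $\psi\ge0$ on $\R_{++}^2$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\psi(a,b)\ge c_\varepsilon$ whenever $\max\{|a-\rho|,|b-\rho|\}>\varepsilon$.
\end{lemma}
\begin{proof}
Since $F'(x)=(1-\kappa x^\nu)/x$, the maximum of $F$ is $-(1+\log\kappa)/\nu<-1$. To examine $\psi$ near the boundary, assume $a\le b$.
\begin{itemize}
\item If $a\to0$, then $\psi\ge-F(a)-K(a+1)^\nu\to\infty$.
\item If $a\to\infty$, then $\psi\ge-\log a+K((2-2^\nu)a^\nu-1)\to\infty$, because $b^\nu-(a+b)^\nu$ increases with $b$.
\item If $a\to a_0\in\R_{++}$ and $b\to\infty$, then $\psi\to-F(a_0)\ge1$, because $F'(x)\to0$ as $x\to\infty$.
\end{itemize}
Hence $\{\psi\le1/2\}$ is compact. As $\psi(\rho,\rho)=0$, it suffices to show that $(\rho,\rho)$ is the only critical point.

A critical point satisfies $F'(a)=F'(b)=F'(a+b+1)$. Since $F''(x)=(\kappa(1-\nu)x^\nu-1)/x^2$, the function $F'$ decreases strictly up to some $x_0$ and increases strictly afterwards. Therefore $a=b<x_0<2a+1$. On this range $F'(2a+1)-F'(a)$ is strictly increasing, so there is at most one critical point. Finally, $F'(\rho)=F'(\rho^2)=-1$.
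\end{proof}

\section{Tight analysis of RPPA with varying proximal parameters}\label{sec:upper}

A \emph{segment} is a set of indices $\{s,\dots,t\}$ together with $\alpha_s,\dots,\alpha_{t-1}$. Its \emph{length} is $S=\tau_t-\tau_s+\lambda_t$.

\begin{definition}
A segment of length $S$ has \emph{type 1}, \emph{2} or \emph{3} if the corresponding inequality holds for every $f$, every $x^s$ and every $y\in\operatorname{dom}f$:
\begin{align}
2S(f(z^t)-f(y))+S^2\|g^t\|^2+\|z^t-y\|^2&\le\|x^s-y\|^2,\tag{T1}\label{T1}\\
4S(f(z^t)-f(y))&\le\|x^s-y\|^2,\tag{T2}\label{T2}\\
S\|g^t\|^2&\le f(x^s)-f(z^t).\tag{T3}\label{T3}
\end{align}
\end{definition}

A single index $k$ has all three types, since $f(z^k)-f(y)\le\ip{g^k}{z^k-y}=\ip{g^k}{x^k-y}-\lambda_k\|g^k\|^2$.

We now join segments. Rule (i) below uses the formula of the symmetric join for GD \cite{GSWb,ZJ}, and rules (ii) and (iii) are proximal counterparts of the other two joins in those papers. What matters here is that the proof sees a segment only through its length. The moving comparison point in (ii) is a device of \cite{ZG,LH}.

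\begin{lemma}[Joining segments]\label{lem:join}
Let a segment $I$ of length $a$, with last index $r$, be followed by a segment $J$ of length $b$. Let $m>0$ and set $\alpha_r=1+m/\lambda_r$, so that $I\cup J$ has length $S=a+m+b$.
\begin{enumerate}
\item[(i)] If $I$ and $J$ have type 1 and $m(m+a+b)=ab$, then $I\cup J$ has type 1.
\item[(ii)] If $I$ has type 1, $J$ has type 2 and $m(m+b)=ab$, then $I\cup J$ has type 2.
\item[(iii)] If $I$ has type 3, $J$ has type 1 and $m(m+a)=ab$, then $I\cup J$ has type 3.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ start at $x$ and end with $(z,g)$. Then $J$ starts at $x'=z-mg$; let it end with $(z',g')$. Put $\Delta=f(z)-f(z')$ and $e=x'-z'$.

Suppose first that $J$ has type 1. Taking $y=z'$ in \eqref{T1} gives $\|e\|\ge b\|g'\|$. Taking $y=z$ then gives
\[
2b\Delta\ge b^2\|g'\|^2+\|e\|^2+2m\ip ge\ge2b^2\|g'\|^2+2m\ip ge .
\]
By convexity, $\Delta\le\ip g{z-z'}=m\|g\|^2+\ip ge$. Eliminating $\ip ge$, we obtain
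\begin{equation}\label{key}
(b-m)\Delta\ge b^2\|g'\|^2-m^2\|g\|^2 .
\end{equation}

(i) Convexity also gives $2m(f(z)-f(y))-m^2\|g\|^2+\|x'-y\|^2\le\|z-y\|^2$. Adding \eqref{T1} for $I$ and for $J$ yields
\[
2S(f(z')-f(y))+\|z'-y\|^2+b^2\|g'\|^2+(a+m)\big(2\Delta+(a-m)\|g\|^2\big)\le\|x-y\|^2 .
\]
The equation for $m$ implies $m<b$, $(b-m)(a-m)=2m^2$ and $(b-m)(S+b)=2b^2$. Thus \eqref{key} reads $2\Delta+(a-m)\|g\|^2\ge(S+b)\|g'\|^2$. Since $(a+m)(S+b)=S^2-b^2$, inequality \eqref{T1} follows.

(ii) Here $m<a$, $S(a-m)=a^2$ and $m^2S=a^2b$. Let $\theta=m/a$ and apply \eqref{T2} for $J$ at the point $\theta y+(1-\theta)z$. Using convexity and $\ip g{z-y}\ge f(z)-f(y)$, we get
\begin{align*}
f(z')-f(y)&\le(1-\theta)(f(z)-f(y))+\frac{\|\theta(z-y)-mg\|^2}{4b}\\
&\le\Big(1-\theta-\frac{\theta m}{2b}\Big)(f(z)-f(y))+\frac{\theta^2\|z-y\|^2+m^2\|g\|^2}{4b}\\
&=\frac{2a(f(z)-f(y))+\|z-y\|^2+a^2\|g\|^2}{4S}\le\frac{\|x-y\|^2}{4S}.
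\end{align*}

(iii) Here $m^2=a(b-m)$ and $b^2=S(b-m)$, so \eqref{key} reads $\Delta\ge S\|g'\|^2-a\|g\|^2$. Add \eqref{T3} for $I$.
\end{proof}

Any binary tree with ordered leaves $0,\dots,N$ now defines three \emph{tree schedules}:
\begin{itemize}
\item $\ba^{(1)}$ uses rule (i) at every internal node;
\item $\ba^{(2)}$ uses rule (ii) at the nodes containing $N$, and rule (i) elsewhere;
\item $\ba^{(3)}$ uses rule (iii) at the nodes containing $0$, and rule (i) elsewhere.
\end{itemize}
Let $S_1,S_2,S_3$ be their total lengths.

The \emph{median tree} is built by weight balancing, as for nearly optimal search trees \cite{Meh}. Give index $k$ the weight $\lambda_k^\nu$. In a node with at least two indices, choose a \emph{median} $k$, meaning that the indices before $k$ and the indices after $k$ each carry at most half of the weight of the node. Attach $k$ to the lighter of these two sides (to either in a tie). The two resulting sets are the children.

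\begin{theorem}[Tight complexity bounds for tree schedules]\label{thm:upper}
For every $N$, every $\bl$ and every tree,
\[
\E_1(\bl,\ba^{(1)})=\frac1{S_1},\qquad\E_2(\bl,\ba^{(2)})=\frac1{4S_2},\qquad\E_3(\bl,\ba^{(3)})=\frac1{S_3},
\]
and $S_2,S_3\ge S_1$. For the median tree, $S_1\ge\Lambda/\rho^2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:join}, the schedule $\ba^{(i)}$ has type $i$. Taking $y=x^\star$ and using $f(z^N)\ge f(x^\star)$ gives the upper bounds, and Lemma~\ref{lem:abs} gives equality. In each rule $m$ increases with $a$ and $b$, and rule (i) gives the smallest $m$. Hence $S_2,S_3\ge S_1$.

Now consider $\ba^{(1)}$ on the median tree. Rule (i) gives
\[
S=\tfrac12\big(a+b+\sqrt{a^2+6ab+b^2}\big)\ge\max\{a,b,\rho\sqrt{ab}\}.
\]
Let a node have weight $W$, and let $V$ be the $\nu$-th power of its length. Define $W_1\ge W_2$ and $V_1,V_2$ likewise for its children. Then $V\ge V_1$ and $V\ge2\sqrt{V_1V_2}$. Combining the logarithms of these inequalities with weights $W_1-W_2$ and $2W_2$, we get
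\[
W\log V\ge W_1\log V_1+W_2\log V_2+2W_2\log2 .
\]
Since $W\log W\le W_1\log W_1+W_2\log W_2+W\log2$, it follows that
\begin{equation}\label{ent}
W\log\frac VW\ge W_1\log\frac{V_1}{W_1}+W_2\log\frac{V_2}{W_2}-(W_1-W_2)\log2 .
\end{equation}
The difference $W_1-W_2$ is at most the weight of the median. Each index is a median at most twice: after the first time it lies at an end of its node, and after the second time it is a leaf. At the leaves $V=W$. Summing \eqref{ent} over the tree therefore gives $\log(S_1^\nu/\Lambda^\nu)\ge-2\log2$, that is, $S_1\ge\Lambda/\rho^2$.
\end{proof}

\begin{remark}[Constant proximal parameter]\label{rem:const}
Let $\lambda_k\equiv1$. On the complete tree with $2^j$ leaves, $\ba^{(1)}$ is the silver schedule. Joining one more leaf to this tree on the right, or on the left, makes $\ba^{(2)}$ the right silver schedule, or $\ba^{(3)}$ the left silver schedule, of \cite{WMYZ}. These have length $\sim N^p$.

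The complete tree itself does better. Write $S_2=S_3=t_j\rho^j$ for it. Then $t_0=1$ and $\rho t_{j+1}=1+\frac12\big(t_j+(t_j^2+4t_j)^{1/2}\big)$. This recursion is monotone, satisfies $t_1>t_0$, and has the unique positive fixed point $1/(\rho-\sqrt\rho)\approx1.1622$, to which $t_j$ increases. An extra leaf only increases the length. Hence the right and left silver bounds are improved by the asymptotic factor $\rho-\sqrt\rho<0.861$. These schedules are proximal analogues of the heavy schedules of \cite{GSWa}.
\end{remark}

\section{Lower bound for RPPA with an arbitrary schedule}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For every $N$, $\bl$ and $\ba$, there exist a finite convex function $f\ge0$ on a Euclidean space, with $f(0)=0$, and a unit vector $x^0$ such that $\|g^N\|\ge c_0/\Lambda$.
\end{theorem}

We cut the run at long steps and build a small instance for each part, so that the overshoot of one part starts the next. One kind of instance is always available but loses a factor $e^{-\delta}$. A second kind loses nothing but needs nearly silver proportions. Wherever these proportions fail, Lemma~\ref{lem:psi} leaves enough slack to pay for the first kind.

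\subsection{Blocks and links}

Let $C_0\ge1$ be an absolute constant, to be fixed in Section~\ref{sec:account}. The connected components of
\[
\bigcup_{k=0}^N[\tau_k,\tau_k+C_0\lambda_k]
\]
are called \emph{atoms}, and the intervals between consecutive atoms are called \emph{gaps}. A \emph{block} is the convex hull of one or more consecutive atoms, and its \emph{size} $S$ is its length as an interval. A block owns consecutive indices $s,\dots,t$, and it is the interval $[\tau_s,\tau_s+S]$. If it is followed by a gap of length $m$, then
\begin{equation}\label{gap}
m=\tau_{t+1}-\tau_s-S\le h_t-\lambda_t .
\end{equation}
By subadditivity, the sizes of the atoms satisfy
\begin{equation}\label{atoms}
\sum_{\text{atoms}}S^\nu\le(C_0\Lambda)^\nu .
\end{equation}

\begin{definition}
A \emph{link} for a block consists of vectors $x^k,z^k,g^k$ satisfying \eqref{rec} and numbers $f_k$, for $s\le k\le t$, together with a vector $w$. We require $x^s$ and $w$ to be orthonormal. With $\varphi_j(y)=f_j+\ip{g^j}{y-z^j}$, we also require, for some $B>0$ and all $j,k$,
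\begin{gather}
\varphi_j(z^k)\le f_k,\qquad\varphi_j(0)\le0,\tag{L1}\label{L1}\\
\ip{g^k}{x^s}\ge0,\qquad0\le\ip{z^k}{x^s}\le Bf_k,\tag{L2}\label{L2}
\end{gather}
and $\gamma:=\ip{g^t}w>0$. We call $B$ the \emph{bound} and $\gamma$ the \emph{gain}. The link is
\begin{itemize}
\item \emph{closed} if $\ip{g^k}w\ge0$ and $\ip{z^k-z^t}w\ge0$ for all $k$;
\item \emph{open} if $g^t=\gamma w$, $x^t=(\tau_s+S-\tau_t)g^t$, and $\ip{z^k}w\ge0$, $\ip{g^k}w\ge-0.4\gamma$ for all $k$.
\end{itemize}
\end{definition}

Conditions \eqref{L1} and \eqref{L2} are invariant under scaling, and they imply $f_k\ge0$. In a closed link $\ip{z^t}w\le0$, since $x^s\perp w$ and $x^s-z^t$ is a positive combination of the $g^k$. Part (ii) of the next lemma adapts the chain construction described in \cite{YL} to proximal steps.

\begin{lemma}[Gluing links]\label{lem:glue}\leavevmode
\begin{enumerate}
\item[(i)] Let an open link with bound $B$ and gain $\gamma$ be followed, across a gap of length $m$, by a closed link with bound $B'\le2.5m$ and gain $\gamma'$. Then the combined block has a closed link with bound $B$ and gain $m\gamma\gamma'$.
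\item[(ii)] Let $\{0,\dots,N\}$ be divided into blocks that have closed links with gains $\gamma_1,\dots,\gamma_n$ and are separated by gaps of lengths $m_1,\dots,m_{n-1}$. Then there are a finite convex $f\ge0$ with $f(0)=0$ and a unit vector $x^0$ such that $\|g^N\|\ge\prod_i\gamma_i\prod_im_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let the links live in spaces $E$ and $E'$. Let $u'$ be the starting vector of the second link and $w'$ its output direction. By \eqref{gap}, the open link gives $x^{t+1}=-m\gamma w$. Scale the second link by $m\gamma$, identify $u'$ with $-w$, and let the complements of this line in $E$ and $E'$ be orthogonal. Then \eqref{rec} holds throughout, and $\ip y{y'}=-\ip yw\ip{u'}{y'}$ for $y\in E$, $y'\in E'$.

Let $j$ belong to the first block and $k$ to the second. After scaling, $0\le m\gamma\ip{u'}{z^k}\le B'f_k$. Hence
\[
\varphi_j(z^k)\le-\ip{g^j}w\ip{u'}{z^k}\le\frac{0.4B'}mf_k\le f_k,\qquad
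\varphi_k(z^j)\le-\ip{z^j}w\ip{u'}{g^k}\le0\le f_j .
\]
This proves \eqref{L1}. Condition \eqref{L2} holds because $x^s\perp E'$. Finally, $w'\perp E$, and the last proximal point has a nonpositive component along $w'$. So the combined link is closed with output direction $w'$.

(ii) For a closed link, let $\Phi=\max\{0,\max_j\varphi_j\}$. Then $g^k\in\partial\Phi(z^k)$, $\Phi$ is nondecreasing along $w$, and $\Phi$ vanishes on the nonpositive multiples of $x^s$.

We add blocks from left to right. If $t$ is the last index treated, we maintain a finite convex $f\ge0$ with $f(0)=0$, nondecreasing along a unit vector $w$, and a run from a unit vector such that
\[
\omega:=\ip{z^t}w\le0,\qquad\ip{z^k}w\ge\omega\quad(k\le t),\qquad\Gamma:=\ip{g^t}w>0 .
\]
For the first block take $f=\Phi$. Let the next link have starting vector $u'$, output direction $w'$ and gain $\gamma'$, and let $m$ be the length of the gap. Scale this link by $A=(h_t-\lambda_t)\Gamma\ge m\Gamma$, and let $\Phi'$ be its function. On triples $(y,\sigma,y')\in w^\perp\times\R\times(u')^\perp$, with $y+\sigma w$ identified with $(y,\sigma,0)$, define
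\[
\tilde f(y,\sigma,y')=f\big(y+\max\{\sigma,\omega\}w\big)+\Phi'\big((\omega-\sigma)u'+y'\big).
\]
This function is convex, since $f$ is nondecreasing along $w$. It is nonnegative, vanishes at $0$, and is nondecreasing along $w'$.

We have $\tilde f\ge f(y+\sigma w)$, with equality when $\sigma\ge\omega$ and $y'=0$. So the old run is a run on $\tilde f$. At $x^{t+1}$ the argument of $\Phi'$ equals $Au'$. On the new block, consider the run on the separable function $f(y+\omega w)+\Phi'((\omega-\sigma)u'+y')$. Its $(\sigma,y')$ part follows the scaled link, so by \eqref{L2} its proximal points have $\sigma\le\omega$. The separable function minorizes $\tilde f$ and agrees with it at such points. Hence this is also a run on $\tilde f$.

The old proximal points are orthogonal to $w'$ and the new link is closed. So the invariant holds for $w'$, with $\Gamma$ replaced by $A\gamma'\ge m\Gamma\gamma'$. At the end, $\|g^N\|\ge\Gamma$.
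\end{proof}

\subsection{A closed link for every block}

The planar part of the following construction is the shifted circular arc of Ye and Liu \cite{YL}. We add a third coordinate to obtain \eqref{L2}, which allows an open link to precede it.

\begin{lemma}\label{lem:closed}
For every $\delta>0$, the constant $C_0$ can be chosen so that every block of size $S$ has a closed link with bound $1.01S$ and gain at least $e^{-\delta}/S$.
\end{lemma}
\begin{proof}
Let $\bar\lambda=\max_{s\le k\le t}\lambda_k\le S/C_0$. Fix $\eta\in(0,1)$, and let $H$ be the support function of
\[
\mathcal K=\{(a,b):a,b\ge0,\ a^2+(b+\eta)^2\le(1+\eta)^2\}.
\]
On $\mathcal K$ we have $b\le1$ and $a\le\bar a:=\sqrt{1+2\eta}<2$. Both $(0,1)$ and $(\bar a,0)$ belong to $\mathcal K$.

\emph{Step 1: a planar run.} Set $\hat z^t=0$, $\hat g^t=(\sqrt{2\eta+\eta^2},1-\eta)\in\mathcal K$ and $\hat x^t=\lambda_t\hat g^t$. For $k=t-1,\dots,s$, choose
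\[
\hat g^k\in\operatorname*{argmax}_{g\in\mathcal K}\Big\{\ip{\hat x^{k+1}}g+\frac{h_k-\lambda_k}2\|g\|^2\Big\},\qquad
\hat x^k=\hat x^{k+1}+h_k\hat g^k,\qquad\hat z^k=\hat x^k-\lambda_k\hat g^k .
\]
By first-order optimality, $\hat z^k$ is normal to $\mathcal K$ at $\hat g^k$, that is, $\hat g^k\in\partial H(\hat z^k)$. Both coordinates of $\hat x^k$ are positive. If a coordinate of $\hat z^k$ were negative, the same coordinate of $\hat g^k$ would vanish, and then $\hat z^k$ and $\hat x^k$ would agree in it. Hence $\hat z^k\ge0$.

\emph{Step 2: the second coordinate stays of order $\bar\lambda$.} Write $\hat x^{k+1}=(P,Q)$, $\hat g^k=(a,b)$ and $e=h_k-\lambda_k\ge-\bar\lambda$. If $b=0$, the backward step keeps $Q$ and does not decrease $P$. Suppose $b>0$. Then the nonnegative normal vector $\hat z^k$ equals $\mu(a,b+\eta)$ for some $\mu\ge0$. With $n=\mu-e$,
\begin{equation}\label{PQ}
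P=na,\qquad Q=nb+\mu\eta=n(b+\eta)+e\eta .
\end{equation}
Thus $n,a>0$ and $b/a\le Q/P$. So $Q/P$ never increases backwards, and $b/a\le1/\eta$ by the choice of $\hat g^t$. Put $\tilde P=P+\eta\bar\lambda$ and $\tilde Q=Q+3\bar\lambda$. From \eqref{PQ},
\begin{equation}\label{three}
h_k\le\frac{\tilde Q}\eta,\qquad\tilde P\le\frac{2\tilde Q}\eta,\qquad(1+\eta)\frac ba\tilde P\le n(b+\eta)+2\bar\lambda\le\tilde Q .
\end{equation}
The backward step multiplies $\tilde Q$ by $1+X$, where $X=h_kb/\tilde Q\le1/\eta$. With $\vartheta=\eta^2/(1+\eta)$, it multiplies $\tilde P$ by at least
\[
1+(1+\eta)X\ge(1+X)(1+\vartheta X)\ge(1+X)^{1+\vartheta}.
\]
Therefore $\tilde Q^{1+\vartheta}/\tilde P$ never increases backwards, and it is at most $(4\bar\lambda)^{1+\vartheta}/(\eta\bar\lambda)$. By the middle inequality in \eqref{three}, every step with $b>0$ starts from $\tilde Q\le4(8/\eta^2)^{1/\vartheta}\bar\lambda$. Consequently $\hat x^s=(P_s,Q_s)$ satisfies $Q_s\le C(\eta)\bar\lambda$, with $C(\eta)$ depending only on $\eta$. Also $P_s\le\bar a(\tau_t-\tau_s+\lambda_t)\le\bar aS$.

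\emph{Step 3: the link.} Let $L=1.005S$ and $\beta=(5\cdot10^4Q_s/S)^{1/2}$. On $\R^3$ define
\[
\varphi(y)=H(y_1,y_2+Q_s)+\beta y_3-Q_s,\qquad x^s=(P_s,0,\beta L),\qquad w=(0,1,0).
\]
The run on $\varphi$ has $g^k=(\hat g^k,\beta)$ and $z^k=(\hat z^k_1,\hat z^k_2-Q_s,z^k_3)$, where $z_3^k\ge\beta(L-S)=\beta S/200$. Put $f_k=\varphi(z^k)$. Convexity and $\varphi(0)=0$ give \eqref{L1}. Clearly $\ip{g^k}{x^s}\ge0$ and $\ip{z^k}{x^s}=P_s\hat z^k_1+L\beta z^k_3\ge0$. Since $f_k\ge\bar a\hat z_1^k+\beta z_3^k-Q_s$,
\[
1.01Sf_k-\ip{z^k}{x^s}\ge\beta^2(S/200)^2-1.01SQ_s\ge0,
\]
which proves \eqref{L2}. The two conditions for a closed link are $\hat g^k_2\ge0$ and $\hat z_2^k\ge0$. After scaling by $1/\|x^s\|$, the gain satisfies
\[
S\gamma=\frac{(1-\eta)S}{\|x^s\|}\ge(1-\eta)\big(1+2\eta+6\cdot10^4\,C(\eta)/C_0\big)^{-1/2}.
\]
Choose $\eta$ small and then $C_0$ large.
\end{proof}

\subsection{An open link for blocks with silver proportions}

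Split a block at a longest gap, and repeat until only atoms remain. This gives a binary tree of blocks. For an internal node $v$, let $m_v$ be the length of its splitting gap, and let $a_v,b_v$ be the sizes of its children $v_L,v_R$. Its size is $S_v=a_v+m_v+b_v$. Put
\[
\ell_v=\log\frac{m_vS_v}{a_vb_v}.
\]
A node is \emph{$\varepsilon$-regular} if it is internal and both $a_v/m_v$ and $b_v/m_v$ lie within $\varepsilon$ of $\rho$.

\begin{lemma}\label{lem:open}
There is $\varepsilon_0>0$, independent of $C_0$, with the following property. If $v,v_L,v_R$ are $\varepsilon_0$-regular and $|\xi-8|\le\varepsilon_0$, then $v$ has an open link with bound $S_v$ whose gain satisfies
\begin{equation}\label{opengain}
(\xi+32)\log(S_v\gamma)\ge32\ell_v+13\ell_{v_L}+13\ell_{v_R}.
\end{equation}
\end{lemma}
\begin{proof}
Number the grandchildren of $v$ from left to right as pieces $1,2,3,4$. We work in $\R^5$, with one coordinate for each partition $P$ in the following table. The parameter $\theta$ is chosen below.
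\[
\begin{array}{c|c|c|rrrr}
P&w_P&L_P&c_{P,1}&c_{P,2}&c_{P,3}&c_{P,4}\\ \hline
1234&\xi&0&1&1&1&1\\
12|34&13+\theta&\ell_v&\rho&\rho&-1&-1\\
1|2|34&6-\theta&\ell_v+\ell_{v_L}&\rho^2&-\rho&1&1\\
12|3|4&6-\theta&\ell_v+\ell_{v_R}&\rho&\rho&-\rho&1\\
1|2|3|4&7+\theta&\ell_v+\ell_{v_L}+\ell_{v_R}&\rho^2&-\rho&\rho&-1
\end{array}
\]
Coordinate $P$ starts at $x^s_P=\sqrt{w_P}$. On each part of $P$, let $g^k_P$ be constant, equal to the value of $x_P$ on entering the part divided by the size of the part. Thus, if index $k$ belongs to piece $i$ and $e_P(i)$ is the right endpoint of the part containing that piece, then
\begin{equation}\label{zP}
x^k_P=(e_P(i)-\tau_k)g^k_P,\qquad z^k_P=(e_P(i)-\tau_k-\lambda_k)g_P^k,\qquad e_P(i)-\tau_k-\lambda_k\ge0 .
\end{equation}
On piece $i$ write $S_vg^k=G_i=(\sqrt{w_P}\,c_{P,i})_P$. The numbers $c_{P,i}$ depend continuously on the six ratios $a/m$, $b/m$ of $v,v_L,v_R$. The table lists their values when all six equal $\rho$. For all ratios, $|c_{P,4}|=e^{L_P}$.

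Choose $\theta$ so that $\ip{G_4}{x^s}=\sum_Pw_Pc_{P,4}=0$. This is a linear equation, which for the tabulated values reads $\xi-8-4\theta=0$. So $\theta\to0$ as $\varepsilon_0\to0$. In this limit,
\begin{align*}
\big(\ip{G_i}{x^s}\big)_{i=1}^4&\to(21+45\rho,\ 8+6\rho,\ 1+\rho,\ 0),\\
\big(\ip{G_i}{G_4}\big)_{i=1}^4&\to(7-9\rho,\ 8-6\rho,\ 27-13\rho,\ 40)\approx(-14.7,\ -6.5,\ -4.4,\ 40).
\end{align*}
Hence, for small $\varepsilon_0$, all $w_P$ are positive and
\begin{equation}\label{signs}
\ip{G_i}{x^s}\ge0\quad(i\le4),\qquad-0.4\|G_4\|^2<\ip{G_i}{G_4}<0\quad(i\le3).
\end{equation}

Put $f_k=\ip{g^k}{z^k}$, so that $\varphi_k(0)=0$. For \eqref{L1} we need $\ip{G_i-G_j}{z^k}\ge0$ for every $j$ and every $k$ in piece $i$. By \eqref{zP},
\[
S_v\ip{G_i-G_j}{z^k}=\sum_P(e_P(i)-\tau_k-\lambda_k)\,w_Pc_{P,i}(c_{P,i}-c_{P,j}).
\]
Terms for which $i$ and $j$ lie in the same part of $P$ vanish identically. In the table, every other product $c_{P,i}(c_{P,i}-c_{P,j})$ is strictly positive, unless $i=4$ or $(i,j)=(3,1)$.
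\begin{itemize}
\item If $i=4$, all $e_P(4)$ coincide, and $\ip{G_4-G_j}{G_4}\ge0$ by \eqref{signs}.
\item If $(i,j)=(3,1)$, the first three partitions share one value of $e_P(3)$ and the last two share another. The sums of $w_Pc_{P,3}(c_{P,3}-c_{P,1})$ over these two groups tend to $13+\rho>0$ and $(12-7\sqrt2)\rho^2>0$.
\end{itemize}
So \eqref{L1} holds for small $\varepsilon_0$.

Let $X(\tau)$ be the continuous path with $X(\tau_s)=x^s$ whose derivative is $-G_i/S_v$ on piece $i$ and on the gap after it. Then $X(\tau_s+S_v)=0$ and $z^k=X(\tau_k+\lambda_k)$. By \eqref{signs}, $\ip X{x^s}$ is nonincreasing, so $\ip{z^k}{x^s}\ge0$. Moreover, $x^s/S_v$ is a convex combination of the $g^j$, so \eqref{L1} gives $\ip{z^k}{x^s}\le S_vf_k$. This proves \eqref{L2}.

Let $w=G_4/\|G_4\|$. By \eqref{signs}, $\ip Xw$ starts at $0$, increases until piece $4$, and then decreases to $0$. Hence $\ip{z^k}w\ge0$. Together with \eqref{zP} and \eqref{signs}, this shows that scaling by $1/\|x^s\|$ produces an open link. By Jensen's inequality,
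\[
\log(S_v\gamma)=\frac12\log\frac{\sum_Pw_Pe^{2L_P}}{\sum_Pw_P}\ge\frac{\sum_Pw_PL_P}{\sum_Pw_P}.
\]
The parameter $\theta$ cancels in both sums on the right, which gives \eqref{opengain}.
\end{proof}

\subsection{Choosing the links}\label{sec:account}

A \emph{chain} for a block is a division of it into blocks with closed links. Its \emph{gain} is the product of the gains of these links and the lengths of the gaps between them.

\begin{lemma}\label{lem:account}
The absolute constant $C_0$ can be chosen so that the following holds. Let $M>0$, and let a block contain no gap longer than $M$. Let $Y$ be the sum of $(S/M)^\nu$ over the sizes $S$ of its atoms. Then the block has a chain with gain at least $e^{-(K+1)Y}/M$.
\end{lemma}
\begin{proof}
We will fix $\varepsilon\le\min\{\varepsilon_0,0.03\}$, then $\delta$, and then $C_0$ by Lemma~\ref{lem:closed}. Regular means $\varepsilon$-regular, and the other internal nodes are called \emph{irregular}. Let $o$ be the root of the tree of the block. Write $v'$ for the parent of $v$ and $v''$ for its grandparent.

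Put $\mu_v=(m_v/M)^\nu$ for internal nodes, $\mu_v=0$ for atoms, and $\mu_{o'}=1$. Then $\mu_v\le\mu_{v'}$. If $v$ and $v'$ are regular, then $S_v=(\rho^2+O(\varepsilon))m_v=(\rho+O(\varepsilon))m_{v'}$, so
\begin{equation}\label{ratio}
\mu_{v'}/\mu_v=2+O(\varepsilon).
\end{equation}
All implied constants are absolute. We take $\varepsilon$ so small that this ratio lies in $[3/2,3]$.

If the gap immediately after $v$ lies inside $o$, it is the splitting gap of an ancestor, denoted by $n(v)$. Call $v$ \emph{good} if $v$, its parent, its children, its grandchildren and $n(v)$ all exist and are regular. Call $v$ \emph{perfect} if $v,v',v''$ are all good.

\emph{Step 1: weights.} Let $q_v=\mu_v/98$ if $v$ is good. Let $q_v=0$ otherwise, including when $v$ does not exist. Define $r_{o'}=1$ and
\[
r_v=\mu_v-32q_v-13q_{v'},\qquad
\zeta_v=\mu_{v'}-\mu_v-\xi_vq_v-19q_{v'}-13q_{v''}.
\]
Here $\xi_v=8$ unless $v$ is perfect, in which case $\xi_v$ is defined by $\zeta_v=0$. Then $r_v=0$ for atoms, and
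\begin{equation}\label{flow}
r_{v'}=r_v+(\x i_v+32)q_v+\zeta_v .
\end{equation}
If none of $v,v',v''$ is good, then clearly $r_v,\zeta_v\ge0$. Otherwise $v$ and $v'$ are regular, and we use \eqref{ratio}:
\begin{itemize}
\item $98r_v/\mu_v\ge98-32-39>0$;
\item if $v$ is perfect, then $\xi_v=98-38-52+O(\varepsilon)=8+O(\varepsilon)$;
\item if $v$ is not perfect, then $98\zeta_v/\mu_v$ equals, up to $O(\varepsilon)$, the number $98$ minus at most two of $8,38,52$. So it is at least $8-O(\varepsilon)$.
\end{itemize}
We can therefore fix an absolute $\varepsilon$ for which $r_v\ge0$, $\zeta_v\ge0$ and $|\xi_v-8|\le\varepsilon_0$ at all nodes.

\emph{Step 2: the chain.} For good $v$, let $\gamma_v$ be the gain provided by Lemma~\ref{lem:open} with $\xi=\xi_v$. Define $D_v$ recursively as the largest of the available numbers
\[
-\delta,\qquad\log(S_v\gamma_v)\quad(\text{if $v$ is good}),\qquad\ell_v+D_{v_L}+D_{v_R}\quad(\text{if $v$ is internal}).
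\]
The three options mean that we use the closed link of Lemma~\ref{lem:closed}, use the open link, or split $v$. Following maximizing options from the root divides $o$ into nodes with links. By the definition of $\ell_v$, the product of their gains and of the gap lengths between them is at least $e^{D_o}/S_o$.

The last link is closed, because its node $v$ has no $n(v)$. An open link at $v$ is followed by a link inside the right child of the regular node $n(v)$. The bound of that link is at most $1.01(\rho+\varepsilon)m_{n(v)}\le2.5m_{n(v)}$. So Lemma~\ref{lem:glue}(i), applied from right to left, absorbs all open links. We obtain a chain with gain at least $e^{D_o}/S_o$.

A maximum dominates a weighted mean. Hence \eqref{flow} and \eqref{opengain} give
\[
r_{v'}D_v\ge r_v(\ell_v+D_{v_L}+D_{v_R})+q_v(32\ell_v+13\ell_{v_L}+13\ell_{v_R})-\delta\zeta_v,
\]
where terms with zero weight are omitted. On summing over all nodes, every $D_v$ except $D_o$ cancels, and $\ell_v$ has the coefficient $r_v+32q_v+13q_{v'}=\mu_v$. By the definition of $\psi$,
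\[
\mu_v\ell_v=\mu_v\,\psi(a_v/m_v,b_v/m_v)+K(S_v^\nu-a_v^\nu-b_v^\nu)/M^\nu .
\]
The last term telescopes. With $Z=\sum_{v\text{ irregular}}\mu_v$, Lemma~\ref{lem:psi} yields
\begin{equation}\label{Do}
D_o\ge K(S_o/M)^\nu-KY+c_\varepsilon Z-\delta\sum_v\zeta_v .
\end{equation}

\emph{Step 3: the total weight of closed links.} We claim that
\begin{equation}\label{zeta}
\sum_v\zeta_v\le C_1(1+Y+Z)
\end{equation}
for a numerical constant $C_1$. Call an internal node a \emph{defect} if it is the root, is irregular, or belongs to one of the following two classes.

(a) \emph{Regular nodes $u$ with a child that is not regular.} That child has size at least $m_u$. Descend from it, stopping at regular nodes and at atoms. Its size is the sum of the gaps of the irregular nodes passed and the sizes of the stopping nodes. A regular stopping node $v$ has an irregular parent and satisfies $S_v\le6m_v\le6m_{v'}$. Different nodes $u$ use disjoint sets of irregular nodes and atoms. By subadditivity, the sum of $\mu_u$ over this class is at most $13Z+Y$.

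(b) \emph{Regular nodes $u$ with a regular parent, for which $n(u)$ is irregular or does not exist.} Here $\mu_u\le2(\mu_{u'}-\mu_u)$. The nodes with a given $n(u)$ form a descending path starting at the left child of $n(u)$. The nodes without $n(u)$ form a descending path starting at $o$. By telescoping, the sum of $\mu_u$ over this class is at most $2Z+2$.

Thus the sum of $\mu_u$ over all defects is at most $3+16Z+Y$.

Now let $v\ne o$. Suppose that no defect lies within tree distance $3$ of $v'$. Then all nodes within that distance are regular and different from $o$, and $n(v),n(v'),n(v'')$ exist and are regular. So $v$ is perfect and $\zeta_v=0$.

Otherwise, let $u$ be a defect nearest to $v'$. The nodes before $u$ on the path from $v'$ are regular and have regular children. So each step of the path either moves to a parent or joins two regular nodes, and it reduces $\mu$ by a factor of at most $3$. Hence $\zeta_v\le\mu_{v'}\le27\mu_u$. At most $22$ nodes lie within distance $3$ of $u$, so each defect is charged by at most $44$ nodes $v$. Since $\zeta_o\le1$, this proves \eqref{zeta}.

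\emph{Step 4: conclusion.} Take $\delta=\min\{1,c_\varepsilon\}/C_1$. By \eqref{Do}, \eqref{zeta} and Lemma~\ref{lem:psi},
\[
\log\frac{Me^{D_o}}{S_o}\ge-F(S_o/M)-1-(K+1)Y\ge-(K+1)Y .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=C_0\Lambda$, and cut at every gap longer than $M$. Apply Lemma~\ref{lem:account} to each of the resulting $n$ blocks. By \eqref{atoms}, their values of $Y$ sum to at most $1$. Lemma~\ref{lem:glue}(ii), applied to all links of these chains, gives
\[
\|g^N\|\ge M^{n-1}\,\frac{e^{-(K+1)}}{M^n}=\frac{e^{-(K+1)}}{C_0\Lambda}.\qedhere
\]
\end{proof}

\section{The optimal rate of RPPA}\label{sec:opt}

Because Theorem~\ref{thm:lower} allows arbitrary proximal parameters, the other two measures follow by adding one large proximal step at either end of the run.

\begin{theorem}[Optimal rate for arbitrary proximal parameters]\label{thm:main}
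There is an absolute constant $c>0$ such that, for every $N\ge0$, every $\bl\in\R_{++}^{N+1}$ and $i=1,2,3$,
\[
c\,\Big(\sum_{k=0}^N\lambda_k^{1/p}\Big)^{-p}\le\inf_{\ba\in\R^N_{++}}\E_i(\bl,\ba)\le\rho^2\Big(\sum_{k=0}^N\lambda_k^{1/p}\Big)^{-p}.
\]
The upper bound is satisfied by the schedule $\ba^{(i)}$ of the median tree.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, and the lower bound on $\E_1$ is Theorem~\ref{thm:lower}. Note that one more proximal parameter equal to $\Lambda$ changes $\Lambda$ to $2^p\Lambda=\rho\Lambda$.

For $\E_2$, append $\alpha_N=1$ and $\lambda_{N+1}=\Lambda$, and apply Theorem~\ref{thm:lower} to the longer run. Since $x^{N+1}=z^N$, inequality \eqref{T3} for the last index gives
\[
f(z^N)-f(0)\ge f(z^N)-f(z^{N+1})\ge\Lambda\|g^{N+1}\|^2\ge\frac{c_0^2}{\rho^2\Lambda}.
\]

For $\E_3$, prepend a step with $\lambda_{-1}=\Lambda$ and $\alpha_{-1}=1$. Theorem~\ref{thm:lower} gives a run with $\|x^{-1}\|=1$ and $\|g^N\|\ge c_0/(\rho\Lambda)$. In particular, $x^0=z^{-1}$ is not a minimizer. By \eqref{T2} for the first index, $f(x^0)-f(0)\le1/(4\Lambda)$. Hence $\E_3\ge4c_0^2/(\rho^2\Lambda)$.
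\end{proof}

\begin{corollary}\label{cor:crit}
Let $(\lambda_k)_{k\ge0}$ be positive and let $i\in\{1,2,3\}$. If $\sum_k\lambda_k^\nu=\infty$, then there is a single infinite schedule for which $\liminf_{N\to\infty}\E_i=0$. If $\sum_k\lambda_k^\nu<\infty$, then $\E_i$ is bounded away from $0$, uniformly over all $N$ and all schedules.
\end{corollary}
\begin{proof}
The second statement follows from Theorem~\ref{thm:main}. For the first, divide the indices $k\ge1$ into consecutive finite segments, each with $\sum\lambda_k^\nu\ge1$. The median tree gives each of them type 1 and length at least $\rho^{-2}$. Starting from $\{0\}$, append these segments one at a time, by rule (i) of Lemma~\ref{lem:join} if $i\le2$ and by rule (iii) if $i=3$. Earlier relaxation parameters are never changed, and the total length $S$ tends to infinity. At the end of each segment, \eqref{T1} or \eqref{T3} gives $\E_i\le1/S$.
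\end{proof}

\begin{remark}[Summable proximal parameters]
Let $\lambda_k=(k+1)^{-\beta}$ with $\beta>1$, so that the worst-case error of PPA does not tend to zero. The optimal rate of RPPA is $\Theta(N^{\beta-p})$ for $\beta<p$, $\Theta((\log N)^{-p})$ for $\beta=p$, and $\Theta(1)$ for $\beta>p$.
\end{remark}

\begin{remark}[Optimality of the silver exponent]
H\"older's inequality gives $\Lambda\le(N+1)^{p-1}\sum_k\lambda_k$, with equality for equal parameters. So if the mean of the $\lambda_k$ is bounded, even a joint choice of $\bl$ and $\ba$ cannot improve the order $1/N^p$. By Section~\ref{sec:gd}, the case of equal parameters also gives a short proof of \cite[Theorem 1.1]{JH} for positive stepsizes.
\end{remark}

\section{Conclusion}\label{sec:con}

For arbitrary proximal parameters, the best rate that predetermined relaxation can give PPA is $(\sum_k\lambda_k^{1/p})^{-p}$, up to absolute constants, under each of the three measures. Explicit tree schedules attain this rate, and their worst cases are known exactly.

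The analysis has limitations. We have not computed the constant $c$, and the value produced by our proof is very small. In particular, the conjecture of \cite{WMYZ} that the silver schedule minimizes $\E_1$ exactly is not settled here. For $\E_2$ with a constant parameter and $N=2$, the numerical optimum reported there is slightly better than both tree schedules, so exact optimality will need more than our joining rules. Finally, unlike \cite{JH}, we do not treat negative steps.

\end{document}
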